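# Limits to the estimation of variogram derivatives

Claude

*Autonomous unpublished manuscript*

## Abstract

We find the minimax rate for the $k$th derivative of an isotropic semivariogram at a fixed lag, from noisy data at random sites in an expanding region of $\mathbb R^d$. The fields need not be Gaussian. They have a finite range of dependence, a sufficiently smooth semivariogram, and increments with fourth moments $O(r^{2\alpha})$ at distance $r$, where $0<\alpha<2$. With dense sampling, a mean squared error of the order of the inverse volume is attainable if and only if $k<\alpha+(d-1)/2$. For bounded planar fields whose semivariogram grows at most linearly, the slope costs exactly one logarithmic factor, which is absent for Gaussian fields. We also show that, for $d\ge2$, the fourth-moment hypothesis under which the local linear semivariogram was introduced forces Gaussian fourth moments.

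*Keywords:* Derivative estimation; Fourth cumulant; Isotropy; Minimax rate; Variogram

## 1. Introduction

A random field $Z$ on $\mathbb R^d$ is intrinsic and isotropic when its increments are centred and
$$\tfrac12E(Z(x)-Z(y))^2=\gamma(|x-y|)$$
for some function $\gamma$, the semivariogram. Let $Z_1,\dots,Z_n$ be observations at sites $x_1,\dots,x_n$ in a region $D=\lambda D_0$, and put $r_{ij}=|x_i-x_j|$ and $Q_{ij}=\frac12(Z_i-Z_j)^2$.

Kernel estimators of the covariance were studied in this setting by Hall et al. (1994) and Hall and Patil (1994), and were carried over to the semivariogram by García-Soidán et al. (2004). Our starting point is García-Soidán et al. (2003), who minimize
$$\sum_{i,j}\{Q_{ij}-\beta_0-\beta_1(r_{ij}-s)\}^2K\Big(\frac{r_{ij}-s}{h}\Big).\tag{1}$$
When $\lambda^d\sim cnh$, they obtain for $\hat\beta_0$ a bias of order $h^2$ and a variance of order $\lambda^{-d}$, whose leading constant involves neither $h$ nor $K$.

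They also make two uses of derivatives, without giving rates for them. The slope $\hat\beta_1$ is offered as a guide to model choice, following Gorsich and Genton (2000), and the optimal bandwidth requires an estimate of $\gamma''$. In place of normality, their hypothesis (S4) asks that
$$\operatorname{Cov}[(Z(x)-Z(y))^2,(Z(u)-Z(v))^2]=g(|x-u|,|y-v|,|x-v|,|y-u|)\tag{2}$$
for a bounded, continuously differentiable function $g$.

Since the leading variance term does not grow as $h$ decreases, one may hope that the order $\lambda^{-d}$ extends to derivatives, provided that $\gamma$ is smooth and the sites are dense. We determine exactly how far this is true for finitely dependent fields whose increments have fourth moments $O(r^{2\alpha})$. The order $\lambda^{-d}$ extends to $\gamma^{(k)}(s)$ when
$$k<\nu:=\alpha+\frac{d-1}{2}.$$
Every estimator loses a factor $\log^2\lambda$ when $k=\nu$, and a power of $\lambda$ when $k>\nu$, even if the field is observed everywhere in $D$. We give matching upper bounds, and a reweighted version of $\hat\beta_1$ attains the rate for the slope.

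Gaussian fields are not least favourable here: for $d\ge2$ they retain the order $\lambda^{-d}$ whenever $k<\alpha+d-1$. Hypothesis (2) conceals this difference, because for $d\ge2$ it forces all fourth cumulants of the increments to vanish.

The closest earlier result known to us is that of Berger and Holzmann (2025), on derivatives of the mean of independent curves. They show that the parametric rate fails when the order of the derivative exceeds the assumed smoothness of the curves. Their exponent has the same form as ours for $k>\nu$, and they determine it in the supremum norm up to an arbitrarily small power. In our problem there is one realization, and the relevant smoothness $\nu$ has to be derived from the geometry of isotropy. Our bounds match up to constants, including at the threshold.

The tools are classical. Our examples are variants of the dilution and random-wave models of geostatistics (Lantuéjoul, 2002), and the upper bounds use standard Fourier estimates for spherical averages (Stein, 1993).

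Section 2 gives the hypotheses and the estimator. The results are stated in Section 3 and proved in the appendix.

## 2. Notation and technical details

Fix $d\ge1$, a lag $s>0$, and constants $R>s$, $L>0$ and $\alpha\in(0,2)$. Fix also integers $k\ge0$ and $p>\max\{k,\nu\}$. The sampling scheme is as follows.

**(H1)** $D=\lambda D_0$, where $D_0$ is a bounded Borel set containing a ball. The sites are $x_i=\lambda U_i$, where the $U_i$ are independent with a known density $f_0$ on $D_0$, bounded away from zero and infinity there.

**(H2)** $Z_i=Y(x_i)+\varepsilon_i$. The errors are i.i.d. and centred, with unknown variance $\tau^2$ and $E\varepsilon_i^4\le L$. The field $Y$, the sites and the errors are independent.

The semivariogram of the observations is then $\gamma(r)=\tau^2+\frac12E(Y(x)-Y(y))^2$ for $|x-y|=r>0$. Three conditions are placed on the field.

**(H3)** $Y$ is a measurable field on $\mathbb R^d$ whose law is invariant under isometries. Its restrictions to any two sets at distance greater than $R$ are independent.

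**(H4)** $E(Y(x)-Y(y))^4\le L|x-y|^{2\alpha}$ for all $x,y$.

**(H5)** $\gamma\in C^p(0,\infty)$, and $|\gamma^{(j)}(r)|\le L$ for $1\le j\le p$ and $r\ge s/2$.

If the semivariogram of $Y$ is $O(r)$, then (H4) holds with $\alpha=1$ for a Gaussian field and with $\alpha=1/2$ for a bounded field. García-Soidán et al. (2003) assume $p=3$ derivatives.

Let $\mathcal P$ be the class of models satisfying (H2)–(H5). For $\mathcal Q\subset\mathcal P$, define
$$\mathcal R(\mathcal Q)=\inf_{\hat\theta}\sup_{\mathcal Q}E\{\hat\theta-\gamma^{(k)}(s)\}^2,$$
where the infimum is over all estimators. Put $N=n^2\lambda^{-d}$, the order of the number of pairs of sites within a fixed distance.

All results are for sufficiently large $\lambda$ and $N$. The positive constants $c$ and $C$, and those implicit in $\asymp$, do not depend on $n$, $\lambda$, $h$ or the model. Some results assume dense sampling, in the sense that
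$$n\ge\lambda^{d(k+1)}.\tag{3}$$

Write $\hat u(\omega)=\int e^{-i\omega\cdot x}u(x)\,dx$. Let $\sigma_r$ be the uniform distribution on the sphere of radius $r$, with Fourier transform $\Omega_d(r|\omega|)$. Every derivative of $\Omega_d$ is bounded, and the asymptotics of Bessel functions give
$$\Omega_d^{(j)}(t)=c_d\,t^{-(d-1)/2}\Big\{\cos\Big(t-\frac{(d-1)\pi}4+\frac{j\pi}2\Big)+O(t^{-1})\Big\},\qquad t\to\infty.\tag{4}$$

To construct the estimator, take a nonzero smooth function $b\ge0$, supported in a ball contained in $D_0$ and radial about its centre. Define $q$ by $q(|t|)=\int b(u)b(u+t)\,du$. Let $A_d$ be the area of the unit sphere, with $A_1=2$. For pairs with $|r_{ij}-s|\le s/2$, set
$$v_{ij}=\frac{\lambda^d\,b(U_i)b(U_j)}{n(n-1)f_0(U_i)f_0(U_j)\,A_d\,r_{ij}^{d-1}q(r_{ij}/\lambda)},$$
and set $v_{ij}=0$ otherwise. A change of variables shows that
$$E\sum_{i\ne j}v_{ij}F(r_{ij})=\int_{s/2}^{3s/2}F(r)\,dr\tag{5}$$
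for bounded measurable $F$.

Finally, let $\ell$ be bounded and supported in $[-1,1]$, with $\int z^j\ell(z)\,dz=k!\,\mathbf 1\{j=k\}$ for $0\le j<p$. For $h\le\min\{s,1\}/2$, put
$$\hat\gamma_k=\sum_{i\ne j}v_{ij}\,\ell_h(r_{ij})\,Q_{ij},\qquad \ell_h(r)=h^{-k-1}\ell\Big(\frac{r-s}h\Big).\tag{6}$$

## 3. Main results

We begin with the rate over the whole class.

**Theorem 3.1.** *Under* (H1),
$$\mathcal R(\mathcal P)\asymp\delta_\lambda+N^{-2(p-k)/(2p+1)},\qquad
\delta_\lambda=\begin{cases}\lambda^{-d},&k<\nu,\\ \lambda^{-d}\log^2\lambda,&k=\nu,\\ \lambda^{-d(p-k)/(p-\nu)},&k>\nu.\end{cases}$$
*The rate is attained by* (6) *with*
$$h=\max\{\lambda^{-d/(2(p-\nu))},\,N^{-1/(2p+1)}\}.\tag{7}$$
*The lower bound $c\delta_\lambda$ remains valid when $Y$ is observed without error at every point of $D$.*

**Remark 3.2.** The second term is the usual regression rate for $N$ observations (Stone, 1980). For $k=0$, the first term shows that the order $\lambda^{-d}$ cannot be improved.

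The threshold $\nu$ has a simple meaning. By (4) and the spectral representation, every bounded valid isotropic semivariogram that is $O(r^\alpha)$ has derivatives of all orders below $\nu$ on $(0,\infty)$; compare Schoenberg (1938) and Gneiting (1999). These are exactly the derivatives that can be estimated at the order $\lambda^{-d}$. No finite amount of additional smoothness moves the threshold.

The local linear slope attains the rate once the weights $v_{ij}$ are included.

**Corollary 3.3.** *Assume* (H1), *with $k=1$, $p=3$ and $\nu<3$. Let $K$ be a bounded symmetric density on $[-1,1]$, multiply the terms of* (1) *by $v_{ij}$, and choose $h$ as in* (7). *Then, uniformly over $\mathcal P$ as $\lambda,N\to\infty$,*
$$\{\hat\beta_1-\gamma'(s)\}^2=O_P(\delta_\lambda+N^{-4/7}).$$

The loss in Theorem 3.1 is not caused by heavy tails. For $\alpha<1$, let $\mathcal B$ consist of the models in $\mathcal P$ for which
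$$|Y|\le L,\qquad E(Y(x)-Y(y))^2\le L|x-y|^{2\alpha}.$$
These two conditions already imply (H4), with a different constant.

**Theorem 3.4.** *Assume* (H1) *and* (3), *with $0<\alpha<1$ and $k\ge1$. Then $\mathcal R(\mathcal B)\asymp\delta_\lambda$ if $k\ne\nu$, and $\mathcal R(\mathcal B)\asymp\lambda^{-d}\log\lambda$ if $k=\nu$.*

**Remark 3.5.** Take $p=3$ and $\alpha=1/2$, which corresponds to bounded fields whose semivariogram grows at most linearly. Under (3), the minimax mean squared errors have the following orders.

| Target | $d=1$ | $d=2$ | $d=3$ |
|---|---|---|---|
| $\gamma'(s)$ | $\lambda^{-4/5}$ | $\lambda^{-2}\log\lambda$ | $\lambda^{-3}$ |
| $\gamma''(s)$ | $\lambda^{-2/5}$ | $\lambda^{-1}$ | $\lambda^{-2}$ |

We now turn to hypothesis (2). It involves only four of the six distances between the points, and this is a severe restriction. The next result uses none of (H1)–(H5).

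**Theorem 3.6.** *Let $d\ge2$, and let $Z$ be an intrinsic isotropic field on $\mathbb R^d$ whose increments have finite fourth moments. Suppose that* (2) *holds for all $x,y,u,v$, with $g$ bounded and continuous. Then every fourth-order joint cumulant of increments of $Z$ vanishes. In particular, at all distances occurring in* (2),
$$g(r_1,r_2,r_3,r_4)=2\{\gamma(r_1)+\gamma(r_2)-\gamma(r_3)-\gamma(r_4)\}^2.\tag{8}$$

**Remark 3.7.** García-Soidán et al. (2003, Remark 3.10) suggest (8) as a Gaussian substitute for the unknown $g$. For fields on $\mathbb R^d$ with $d\ge2$, it is exact under their hypothesis. That hypothesis therefore excludes every field having a nondegenerate increment with kurtosis different from 3.

**Theorem 3.8.** *Assume* (H1) *and* (3), *with $d\ge2$ and $1\le k<\alpha+d-1$. Let $\mathcal G$ consist of the models in $\mathcal P$ for which $Y$ satisfies* (2) *with some bounded continuous $g$; this includes all models in $\mathcal P$ with Gaussian $Y$. Then $\mathcal R(\mathcal G)\le C\lambda^{-d}$.*

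**Remark 3.9.** For $\nu\le k<\alpha+d-1$, the class $\mathcal G$ is thus strictly easier than $\mathcal P$. With the parameters of Remark 3.5, its risk is $O(\lambda^{-2})$ for the planar slope and $O(\lambda^{-3})$ for the curvature in three dimensions. The corresponding risks for bounded fields are $\lambda^{-2}\log\lambda$ and $\lambda^{-2}$. We do not claim that condition (3), or the range of $k$ in Theorem 3.8, is best possible.

## Appendix A.

Put
$$\Lambda_m(t)=\int_1^t z^{m(k-\nu)-1}\,dz\quad(m=1,2),\qquad T=\lambda^{d/(2(p-\nu))}.$$
Then $\delta_\lambda\asymp\lambda^{-d}\Lambda_1(T)^2$.

For lower bounds we use Le Cam's inequality (Tsybakov, 2009, Theorem 2.2). If two models have Kullback–Leibler divergence at most 1 and their targets differ by $\epsilon$, then every estimator has mean squared error at least $c\epsilon^2$ under one of them.

Two lemmas are needed.

**Lemma A.1.** *Assume* (H1). *Let $\ell$ in* (6) *be any bounded function supported in $[-1,1]$ such that $\int z^j\ell(z)\,dz=0$ for $0\le j<k$. Then, uniformly over $\mathcal P$,*
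$$\operatorname{Var}\hat\gamma_k\le C\{\lambda^{-d}\Lambda_1(1/h)^2+N^{-1}h^{-2k-1}\}.$$

**Proof.** The estimator depends only on increments, so we may centre $Y$. Applying (H4) and Jensen's inequality to two independent values of $Y$ at distance $2R$ gives $EY(0)^4\le C$.

*Step 1: the kernel.* Put $a(x)=b(x/\lambda)$ and
$$w(x)=\frac{\ell_h(|x|)}{A_d|x|^{d-1}q(|x|/\lambda)},\qquad\text{so that}\qquad w(x)\,dx=\int\frac{\ell_h(r)}{q(r/\lambda)}\,\sigma_r(dx)\,dr.$$
Let $F$ be a $C^k$ map from $[s/2,3s/2]$ to a Banach space. A direct bound, and Taylor's formula combined with the vanishing moments of $\ell$, give
$$\Big\|\int\frac{\ell_h(r)}{q(r/\lambda)}F(r)\,dr\Big\|\le C\min\Big\{h^{-k}\sup\|F\|,\ \max_{i\le k}\sup\|F^{(i)}\|\Big\}.\tag{A.1}$$
Taking $F(r)=\sigma_r*a$ shows that $\|w*a\|_\infty\le C$. Taking $F(r)=\Omega_d(r|\omega|)$ and using (4) gives
$$|\hat w(\omega)|\le C\min\{1+|\omega|,h^{-1}\}^k(1+|\omega|)^{-(d-1)/2}.\tag{A.2}$$

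Choose real even Schwartz functions $\Psi_j$, $j\ge0$, with $\sum_j\hat\Psi_j^2=1$. Here $\hat\Psi_0$ is supported in $|\omega|\le2$, and for $j\ge1$ the function $\hat\Psi_j(\omega)=\hat\Psi_1(2^{1-j}\omega)$ is supported in $2^{j-1}\le|\omega|\le2^{j+1}$. Put $e_j=\min\{2^j,h^{-1}\}^k$.

Applying (A.1) to $F(r)=\sigma_r*\Psi_j$ in $L^1$ gives $\|w*\Psi_j\|_1\le Ce_j$. Convolution with $w*\Psi_j$ therefore has norm at most $Ce_j$ on $L^\infty$. By (A.2) and the Riesz–Thorin theorem, its norms on $L^2$ and $L^4$ are respectively at most
$$Ce_j2^{-j(d-1)/2}\qquad\text{and}\qquad Ce_j2^{-j(d-1)/4}.\tag{A.3}$$

*Step 2: the field.* For a random function $u$, write $[u]_m=(E\int|u|^m)^{1/m}$. Let $\eta$ be a deterministic function whose supremum and Lipschitz constant are at most $C$, and whose support has volume $V$. By (H4) and the Cauchy–Schwarz inequality,
$$[(\eta Y)(\cdot-t)-\eta Y]_4\le CV^{1/4}|t|^{\alpha/2},\qquad[(\eta Y^2)(\cdot-t)-\eta Y^2]_2\le CV^{1/2}|t|^{\alpha/2}.$$
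For $j\ge1$ we have $\Psi_j*u=\int\Psi_j(t)\{u(\cdot-t)-u\}\,dt$. Minkowski's inequality, applied directly when $j=0$, yields
$$[\Psi_j*(\eta Y)]_4\le CV^{1/4}2^{-j\alpha/2},\qquad[\Psi_j*(\eta Y^2)]_2\le CV^{1/2}2^{-j\alpha/2}.\tag{A.4}$$
If $V\le C$, each increment of $\eta Y$ is supported in a set of bounded volume, so its $L^2$ norm is at most $C$ times its $L^4$ norm. The same argument then gives
$$\{E\|\Psi_j*(\eta Y)\|_2^4\}^{1/4}\le C2^{-j\alpha/2}.\tag{A.5}$$

*Step 3: the sites.* Given $Y$, the estimator is a $U$-statistic in the pairs $(U_i,\varepsilon_i)$, with kernel
$$H=\lambda^d\frac{b(U_1)b(U_2)}{f_0(U_1)f_0(U_2)}\,w(x_1-x_2)\,Q_{12}.$$
Put $H_0=E(H\mid Y)$ and $H_1=E(H\mid Y,U_1,\varepsilon_1)$. Hoeffding's variance formula gives
$$\operatorname{Var}\hat\gamma_k\le\operatorname{Var}H_0+4n^{-1}EH_1^2+4n^{-2}EH^2.$$
Each site has density at most $C\lambda^{-d}$, so $EH^2\le C\lambda^d\|w\|_2^2\le C\lambda^dh^{-2k-1}$.

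Next,
$$H_1=\frac{b(U_1)}{2f_0(U_1)}\big\{(Z_1^2+\tau^2)\,w*a-2Z_1\,w*(aY)+w*(aY^2)\big\}(x_1).$$
Use the expansion $w*u=\sum_j(w*\Psi_j)*(\Psi_j*u)$, together with (A.3) and (A.4) for $\eta=a$. This gives
$$EH_1^2\le C\{1+\lambda^{-d/2}[w*(aY)]_4^2+\lambda^{-d}[w*(aY^2)]_2^2\}\le CM^2,\qquad M=\sum_je_j2^{-j\nu/2}.$$

Finally,
$$\lambda^dH_0=\int a\,(Y^2+\tau^2)\,(w*a)-I,\qquad I=\langle aY,\,w*(aY)\rangle.$$
The first integral has variance $O(\lambda^d)$, by (H3) and the bound on $w*a$. Hence
$$\operatorname{Var}\hat\gamma_k\le C\{\lambda^{-2d}\operatorname{Var}I+\lambda^{-d}+n^{-1}M^2+N^{-1}h^{-2k-1}\}.\tag{A.6}$$

*Step 4: the quadratic form.* Take smooth compactly supported functions $\chi$ and $\chi'$ such that $\sum_{z\in\mathbb Z^d}\chi(\cdot-z)=1$ and $\chi'=1$ within distance $2s$ of the support of $\chi$. Put $\eta_z=a\chi(\cdot-z)$ and $\eta'_z=a\chi'(\cdot-z)$. Then
$$I=\sum_zI_z,\qquad I_z=\langle\eta_zY,\,w*(\eta_z'Y)\rangle.$$
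There are $O(\lambda^d)$ nonzero terms, and each is independent of all but boundedly many of the others. Thus
$$\operatorname{Var}I\le C\lambda^d\max_zEI_z^2.\tag{A.7}$$
Plancherel's identity and (A.2) give
$$|I_z|\le C\sum_je_j2^{-j(d-1)/2}\,\|\Psi_j*(\eta_zY)\|_2\,\|\Psi_j*(\eta'_zY)\|_2.$$
By (A.5), it follows that $(EI_z^2)^{1/2}\le C\sum_je_j2^{-j\nu}\le C\Lambda_1(1/h)$.

It remains to absorb $n^{-1}M^2$. The terms of $M$ with $2^j>1/h$ sum to at most a constant times the preceding term. By the Cauchy–Schwarz inequality,
$$M^2\le C\sum_{2^j\le1/h}2^{j(k-\nu)}\sum_{2^j\le1/h}2^{jk}\le C\Lambda_1(1/h)\,h^{-k-1/2}.$$
Since $n=(\lambda^dN)^{1/2}$, the quantity $n^{-1}M^2$ is at most a constant times the geometric mean of the two terms in the lemma. ∎

We also have $M\le Ch^{-k}$. Consequently, if $k\ge1$, (3) holds and $h\ge\lambda^{-d/2}$, then (A.6) reduces to
$$\operatorname{Var}\hat\gamma_k\le C\{\lambda^{-2d}\operatorname{Var}I+\lambda^{-d}\}.\tag{A.8}$$

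The second lemma describes the fields used in the lower bounds. Let $\Pi$ be a Poisson process of unit intensity on $\mathbb R^d$. Let $\phi$ be smooth and radial, positive for $|x|<R/2$ and zero elsewhere. Attach to the points $z\in\Pi$ independent copies $W_z$ of a centred continuous field $W$, with finite fourth moments and an isometry-invariant law. For a constant $c_0>0$, define
$$Y(x)=c_0\sum_{z\in\Pi}\phi_z(x)W_z(x),\qquad\phi_z(x)=\frac{\phi(x-z)}{1+\sum_{z'\in\Pi}\phi(x-z')},\tag{A.9}$$
and put $\Phi(|x-y|)=E\sum_z\phi_z(x)\phi_z(y)$.

**Lemma A.2.** *The field* (A.9) *satisfies* (H3) *and has the following properties.*

(a) *Its covariance is $c_0^2\Phi$ times that of $W$. The function $\Phi(|\cdot|)$ is smooth and positive definite, with $\Phi>0$ on $[0,R)$ and $\Phi=0$ on $[R,\infty)$.*

(b) *For $m=2,4$,*
$$E|Y(x)-Y(y)|^m\le Cc_0^m\{E|W(x)-W(y)|^m+\min(1,|x-y|)^mE|W(0)|^m\}.$$

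(c) *If two laws for $W$ have divergence at most $\epsilon$, the resulting laws of $Y|_D$ have divergence at most $C\lambda^d\epsilon$.*

**Proof.** The construction is invariant under isometries, and $Y(x)$ depends only on the marked points within distance $R/2$ of $x$. This proves (H3).

The covariance formula follows by conditioning on $\Pi$. Taking $W$ to be a constant random sign shows that $\Phi$ is positive definite. Derivatives of $\phi_z$ are bounded by polynomials in local Poisson counts, which permits differentiation under the expectation. The assertions on positivity and support follow from those for $\phi$.

For (b), apply Minkowski's inequality conditionally on $\Pi$, using
$$\sum_z\phi_z(x)\le1,\qquad\sum_z|\phi_z(x)-\phi_z(y)|\le2\sum_z|\phi(x-z)-\phi(y-z)|.$$
The last sum is at most $C\min(1,|x-y|)$ times a Poisson variable of bounded mean.

For (c), reveal all marked points within distance $R/2$ of $D$. Their expected number is $O(\lambda^d)$, and divergences add over the independent marks. ∎

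### A.1. Proof of Theorem 3.1

*Upper bound.* By (5), (H5) and Taylor's formula,
$$E\hat\gamma_k=\int\ell_h(r)\gamma(r)\,dr=\gamma^{(k)}(s)+O(h^{p-k}).\tag{A.10}$$
Note that $T^{-2(p-k)}=\lambda^{-d}T^{2(k-\nu)}\le C\delta_\lambda$. With $h$ as in (7), both the squared bias and the variance bound of Lemma A.1 are therefore at most the stated order.

*A family of covariances.* For $0<\beta<2$, let $\pi_\beta$ be the probability density proportional to $(1+|\omega|^2)^{-(d+\beta)/2}$. Its Fourier transform $\rho_\beta$ is a Matérn correlation. It is smooth on $(0,\infty)$ and satisfies $1-\rho_\beta(r)\le Cr^\beta$.

Suppose that $W$ has covariance $\rho_\beta+\theta\Delta$, where
$$\Delta(r)=\int\Omega_d(r|\omega|)\,u(|\omega|)\,\pi_\beta(\omega)\,d\omega\tag{A.11}$$
for a bounded, compactly supported function $u$. Take zero errors, and write $\gamma_\theta$ for the semivariogram of (A.9). By Lemma A.2(a),
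$$\gamma_\theta^{(k)}(s)-\gamma_0^{(k)}(s)=c_0^2\,\theta\int\psi(|\omega|)\,u(|\omega|)\,\pi_\beta(\omega)\,d\omega,\tag{A.12}$$
where
$$\psi(t)=\partial_r^k\{\Phi(0)-\Phi(r)\Omega_d(rt)\}\big|_{r=s}.$$

For $k\ge1$, Leibniz's rule, (4) and $\Phi(s)>0$ give
$$|\psi(t)|=t^{k-(d-1)/2}\{c|\cos(st+\varphi)|+O(t^{-1})\}$$
for a constant phase $\varphi$. Integrating over successive periods yields
$$\int_{|\omega|\le T}|\psi(|\omega|)|^m\,\pi_{m\alpha}(\omega)\,d\omega\asymp\Lambda_m(T)\qquad(m=1,2;\ m\alpha<2).\tag{A.13}$$
For $k=0$, the function $\psi$ is bounded, continuous and not identically zero, so both sides of (A.13) are of order one.

*The lower bound $\delta_\lambda$.* Take $\beta=\alpha$ and $u=\operatorname{sign}(\psi)\mathbf 1_{[0,T]}$. Let $\xi=\pm1$ with probabilities $(1\pm\theta)/2$. Given $\xi$, let $W$ be a centred stationary Gaussian field with spectral density
$$\{1+\xi u(|\omega|)\}\pi_\alpha(\omega).$$
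The covariance of $W$ is $\rho_\alpha+\theta\Delta$. We compare $\theta=0$ with $\theta=c_1\lambda^{-d/2}$, where $c_1\le1$.

Both conditional spectral densities are at most $2\pi_\alpha$. Hence $W$ has a continuous version and $E(W(x)-W(y))^4\le C|x-y|^{2\alpha}$. Moreover, for $j\le p$ and $r\ge s/2$, (4) gives
$$\theta|\Delta^{(j)}(r)|\le C\theta\int_0^T(1+t)^{p-\nu-1}\,dt\le C\theta T^{p-\nu}\le C.$$
By Lemma A.2, both models belong to $\mathcal P$ once $c_0$ is a small enough constant.

The divergence of the law of $\xi$ from its law at $\theta=0$ is at most $\theta^2$. The conditional law of $W$ does not involve $\theta$. By Lemma A.2(c), the divergence for $Y|_D$ is therefore at most $Cc_1^2$, which is at most 1 for small $c_1$.

By (A.12) and (A.13), the targets differ by at least $c\lambda^{-d/2}\Lambda_1(T)$. This proves the bound $c\delta_\lambda$ under complete observation, and hence also for the sampled data.

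*The lower bound involving $N$.* Let $\Gamma_0(x)=c_0^2\Phi(|x|)\rho_\alpha(|x|)$. The Fourier transform of $\Phi(|\cdot|)$ is nonnegative, and positive near zero. Convolving it with $\pi_\alpha$ shows that
$$\hat\Gamma_0(\omega)\ge c(1+|\omega|)^{-d-\alpha}.$$
Take $h=N^{-1/(2p+1)}$ and a smooth function $\zeta$, supported in $[-1,1]$, with $\zeta^{(k)}(0)=1$. Put
$$\Gamma(x)=c_2h^p\zeta\{(|x|-s)/h\}.$$

Fix an integer $m$ with $2m\ge\nu+1$. The function $(1-h^2\nabla^2)^m\Gamma$ is radial, bounded by $Cc_2h^p$, and supported in a shell of width $2h$. By (4),
$$|\hat\Gamma(\omega)|\le\frac{Cc_2h^{p+1}}{(1+|\omega|)^{(d-1)/2}(1+h|\omega|)^{2m}}\le Cc_2h^{p-\nu}(1+|\omega|)^{-d-\alpha}.$$
For small $c_2$, therefore, $|\hat\Gamma|\le\hat\Gamma_0$. Thus $\Gamma_0$ and $\Gamma_0+\Gamma$ are covariances supported in $|x|\le R$, and the semivariogram of the second is at most twice that of the first. The corresponding Gaussian fields satisfy (H3)–(H5) when $c_0$ and $c_2$ are small.

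Add Gaussian errors with $3\tau^4=L$. Given the sites, the two covariance matrices $\Sigma_0,\Sigma_1$ have all eigenvalues at least $\tau^2$. Writing $B=\Sigma_1-\Sigma_0$, the sum of the divergences in the two directions is
$$\tfrac12\operatorname{tr}(B\Sigma_0^{-1}B\Sigma_1^{-1})\le\frac1{2\tau^4}\sum_{i\ne j}\Gamma(x_i-x_j)^2.$$
Its expectation is at most $Cc_2^2Nh^{2p+1}$, which is at most 1 for small $c_2$. The targets differ by $c_2h^{p-k}$, and Le Cam's inequality completes the proof. ∎

### A.2. Proof of Corollary 3.3

Put $\epsilon^2=\delta_\lambda+N^{-4/7}$ and $c_K=\int z^2K(z)\,dz$. Let $S_0,S_1,S_2$ be the sums, with weights $v_{ij}$, of
$$h^{-1}K(z),\qquad h^{-2}zK(z),\qquad h^{-1}z^2K(z),$$
evaluated at $z=(r_{ij}-s)/h$. Let $T_0,T_1$ be the first two sums with the additional factor $Q_{ij}$. Then
$$\hat\beta_1=\frac{S_0T_1-S_1T_0}{S_0S_2-h^2S_1^2}.$$

The statistic $T_1/c_K$ is (6) with $\ell(z)=zK(z)/c_K$, which satisfies the moment conditions for $p=3$. Hence $T_1=c_K\gamma'(s)+O_P(\epsilon)$. Also $T_0=O_P(1)$, since it is nonnegative and has bounded mean.

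The laws of the $S_j$ depend only on the design. In a model with $Y=0$ and fixed $\tau^2>0$, each $\tau^2S_j$ is the conditional expectation, given the sites, of a statistic covered by Lemma A.1 with $k=0$ or $k=1$. Thus $\operatorname{Var}S_j\le C\epsilon^2$. By (5), the three means are $1$, $0$ and $c_K$. Substitution proves the result. ∎

### A.3. Proof of Theorem 3.4

Suppose first that $k\ge\nu$, so that $p\ge\nu+1$. We must show that $\mathcal R(\mathcal B)\asymp\lambda^{-d}\Lambda_2(T)$.

*Upper bound.* Take $h=1/T\ge\lambda^{-d/2}$. For a model in $\mathcal B$, the argument in Step 2 of Lemma A.1 gives $[\Psi_j*(\eta_z'Y)]_2\le C2^{-j\alpha}$. Boundedness gives $\|\eta_zY\|_2\le C$. Therefore
$$EI_z^2\le CE\|w*(\eta'_zY)\|_2^2\le C\sum_je_j^2\,2^{-j(d-1)}2^{-2j\alpha}\le C\Lambda_2(T).$$
The upper bound follows from (A.7), (A.8) and (A.10), since $\Lambda_2(T)\ge cT^{2(k-\nu)}$.

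*Lower bound.* Take $\beta=2\alpha$ and $u=\psi\mathbf 1_{[0,T]}$. In (A.9), use
$$W(x)=2\xi\cos(\omega\cdot x+\Theta).$$
Here $\omega$ has density $\pi_{2\alpha}$, and $\xi\in\{0,1\}$ satisfies $P(\xi=1\mid\omega)=\{1+\theta u(|\omega|)\}/2$. The phase $\Theta$ is uniform on $[0,2\pi]$ and independent of $(\omega,\xi)$. The covariance is $\rho_{2\alpha}+\theta\Delta$, with $\Delta$ as in (A.11).

Compare $\theta=0$ with
$$\theta=c_1\{\lambda^d\Lambda_2(T)\}^{-1/2}\le Cc_1T^{2\nu-p-k}.$$
We have $\theta\|u\|_\infty\le Cc_1T^{\nu+\alpha-p}\le1$ for small $c_1$, so the probabilities are well defined. For $j\le p$ and $r\ge s/2$, (4) gives
$$\theta|\Delta^{(j)}(r)|\le C\theta T^{p+k-2\nu}\le C.$$
Moreover, $|Y|\le2c_0$, and the second and fourth moments of $W(x)-W(y)$ are at most $C|x-y|^{2\alpha}$. By Lemma A.2, both models lie in $\mathcal B$ for small $c_0$.

By (A.13), the divergence for one mark is at most $\theta^2\int u^2\pi_{2\alpha}\le Cc_1^2\lambda^{-d}$. The divergence for $Y|_D$ is thus at most 1 for small $c_1$. By (A.12), the targets differ by at least $c\theta\Lambda_2(T)$, whose square has the required order.

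If $k<\nu$, the same construction with $T$ replaced by a large constant gives the lower bound $c\lambda^{-d}$. The upper bound follows from Theorem 3.1, because (3) and $k\ge1$ imply $N^{-2(p-k)/(2p+1)}\le\lambda^{-d}$. ∎

### A.4. Proof of Theorem 3.6

*Step 1: boundedness and continuity.* Consider the three squared increments along an equilateral triangle of side $r$. Each has mean $\mu=2\gamma(r)$ and variance $g(0,0,r,r)$. Among the squared differences of three real numbers, the largest is at least four times the smallest. One of them must therefore differ from $\mu$ by at least $3\mu/5$. It follows that
$$9\mu^2/25\le3g(0,0,r,r).$$
The function $g$ is bounded and continuous, and $g(0,0,0,0)=0$. Hence the increments of $Z$ are bounded in $L^4$ and tend to zero in $L^4$ with the distance. In particular, $\gamma$ is bounded and continuous.

*Step 2: a limit at infinity.* A bounded continuous isotropic semivariogram has the form $\int\{1-\Omega_d(rt)\}F(dt)$ for a finite measure $F$ on $(0,\infty)$ (Yaglom, 1987). Since $d\ge2$, (4) shows that $\gamma(r)$ converges as $r\to\infty$. Thus, as $|y|\to\infty$,
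$$E[(Z(y)-Z(0))(Z(x)-Z(0))]=\gamma(|y|)+\gamma(|x|)-\gamma(|x-y|)\longrightarrow\gamma(|x|).$$
The variables $Z(y)-Z(0)$ form a bounded family in the closed linear span of the increments, so they converge weakly in $L^2$ to a centred variable $Z_\infty$. They are bounded in $L^4$, so the convergence is also weak in $L^4$.

Put $X_x=Z(x)-Z(0)-Z_\infty$, and let $\kappa$ denote the fourth joint cumulant. It is a bounded symmetric multilinear form on $L^4$. For fixed $B_1,B_2,B_3\in L^4$, therefore,
$$\kappa(X_y,B_1,B_2,B_3)\to0\qquad\text{as }|y|\to\infty.\tag{A.14}$$

*Step 3: reflecting one point.* The left side of (2) is the sum of the Gaussian expression (8) and
$$J(x,y;u,v)=\kappa(X_x-X_y,\,X_x-X_y,\,X_u-X_v,\,X_u-X_v).$$
Hence $J$ depends only on the four distances in (2).

Let $x^*$ be the reflection of $x$ in a hyperplane $P$. For $u,v\in P$, replacing $x$ by $x^*$ changes none of these distances, so $J(x^*,y;u,v)=J(x,y;u,v)$. By polarization,
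$$\begin{aligned}&2\kappa(X_x-X_{x^*},\,X_y-X_{y'},\,X_u-X_v,\,X_u-X_v)\\&\qquad=J(x,y';u,v)+J(x^*,y;u,v)-J(x,y;u,v)-J(x^*,y';u,v)=0.\end{aligned}$$
The same polarization in the last two arguments gives
$$\kappa(X_x-X_{x^*},\,X_y-X_{y'},\,X_u-X_{u'},\,X_v-X_{v'})=0\qquad(u,u',v,v'\in P).$$
The hyperplane is unbounded because $d\ge2$. Sending $y'$, $u'$ and $v'$ to infinity one at a time, and using (A.14), we obtain
$$\kappa(X_x,X_y,X_u,X_v)=\kappa(X_{x^*},X_y,X_u,X_v)\qquad(u,v\in P).\tag{A.15}$$

*Step 4: three mirrors.* Fix noncollinear points $y,u,v$. Through each side of their triangle, take the hyperplane perpendicular to the plane of the triangle; for $d=2$, this is the line containing the side. These three hyperplanes have no common point.

By (A.15) and the symmetry of $\kappa$, the function $x\mapsto\kappa(X_x,X_y,X_u,X_v)$ is invariant under the three reflections. Every orbit of the group they generate is unbounded. Otherwise, the centre of the smallest closed ball containing the orbit would be fixed by each reflection, and so would lie in all three hyperplanes.

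The function is constant on orbits and tends to zero at infinity by (A.14), so it vanishes identically. Continuity in $L^4$ extends this to collinear $y,u,v$, and multilinearity completes the proof. ∎

### A.5. Proof of Theorem 3.8

Centre $Y$. By (H3) and boundedness in $L^4$, the variable $Y(x)$ is the weak $L^4$ limit of $Y(x)-Y(y)$ as $|y|\to\infty$. Theorem 3.6 therefore shows that the fourth cumulants of $Y$ vanish.

The covariance of $Y$ is continuous and supported in $|x|\le R$, so it has a radial spectral density $f$. Condition (H4) and the truncation inequality for characteristic functions give
$$\int_{|\omega|>t}f(\omega)\,d\omega\le C(1+t)^{-\alpha}.\tag{A.16}$$

Since the fourth cumulants vanish, the variance of $I$ is given by the Gaussian formula
$$\operatorname{Var}I=\frac2{(2\pi)^{2d}}\iint f(\xi)f(\xi')\Big|\int\hat a(\xi-\omega)\hat w(\omega)\hat a(\omega-\xi')\,d\omega\Big|^2d\xi\,d\xi'.$$
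Apply the Cauchy–Schwarz inequality with the measure $|\hat a(\xi-\omega)\hat a(\omega-\xi')|\,d\omega$, whose mass is at most $\|\hat a\|_2^2\le C\lambda^d$. This yields
$$\operatorname{Var}I\le C\lambda^d\int|\hat w|^2\,(|\hat a|*f)^2.\tag{A.17}$$

Multiplying the covariance by a smooth cutoff equal to one on $|x|\le R$ leaves it unchanged. Hence $f=f*\vartheta$ for a fixed Schwartz function $\vartheta$. Also $\int|\hat a(\omega)|(1+|\omega|)^{d+2}\,d\omega\le C$. It follows that
$$|\hat a|*f\le C\bar f,\qquad\bar f=f*(1+|\cdot|)^{-d-2}.$$

The function $\bar f$ is radial and satisfies (A.16). Its values at points within distance 1 of each other differ by a factor of at most $2^{d+2}$. Integrating over the shell with radii $|\omega|$ and $|\omega|+1$ therefore gives
$$\bar f(\omega)\le C(1+|\omega|)^{-(d-1+\alpha)}.$$

Now split (A.17) into dyadic shells. Use this pointwise bound for one factor $\bar f$, the tail bound for the other, and (A.2) for $\hat w$. We obtain
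$$\operatorname{Var}I\le C\lambda^d\sum_{j\ge0}2^{j(2k-d+1)}\,2^{-j(d-1+\alpha)}\,2^{-j\alpha}\le C\lambda^d,$$
because $k<\alpha+d-1$. Taking $h=\lambda^{-d/2}$ in (A.8) and (A.10) proves the theorem. ∎
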